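# A Short Proof of the Spherical Characterization of the Maximum Diversification Return Portfolio via Relative Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi proved that the maximum diversification return portfolio (MDRP) places its assets on a sphere of least radius, and that the squared radius is the maximum return. The theorem assumes that the maximum is attained and that the distance matrix of the assets is nonzero. Its original proof depends on Schoenberg's criterion and three theorems of Gower. We prove the whole theorem under the same assumptions, including singular covariance matrices and arbitrary generalized inverses, without any result from distance geometry. The proof computes one matrix in two ways. The first computation shows that it is a covariance matrix, and hence the Gram matrix of some points. The second shows that these points have equal lengths and the required distances. Apart from matrix arithmetic, we need only the factorization of a positive semidefinite matrix.

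**Key words.** diversification return, relative covariance, Gram matrix, Euclidean distance matrix, spherical embedding

**MSC codes.** 90C20, 91G10, 51K05

## 1. Introduction.

The diversification return (DR) of Booth and Fama [3] compares the variance of a portfolio with the weighted variances of its assets. In stochastic portfolio theory the same quantity is called the excess growth rate [6]. Qi [13, Thm. 3.1] gave its maximizer a geometric meaning: the assets can be drawn on a sphere of least radius whose center is the optimal portfolio. Ding and Qi [4] built on this theorem in their study of the efficient DR frontier. Our aim is to prove it by a short, direct calculation. We first set up the problem and then compare our argument with earlier ones.

### 1.1. The maximization problem.

Let $V$ be the covariance matrix of the returns of $n$ assets. It may be any symmetric positive semidefinite matrix. Write $\eta:=\mathrm{diag}(V)$. A *portfolio* is a vector $\mathbf w\in\mathbb R^n$ with $\mathbf 1^\top\mathbf w=1$; negative weights are allowed. An MDRP is a solution of

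$$
\max\ \mathrm{DR}(\mathbf w):=\frac12\left(\eta^\top\mathbf w-\mathbf w^\top V\mathbf w\right)\quad\text{s.t.}\quad \mathbf 1^\top\mathbf w=1. \tag{1.1}
$$

As in [13], put

$$
D=D_V:=\frac12\left(\mathbf 1\eta^\top+\eta\mathbf 1^\top\right)-V. \tag{1.2}
$$

This matrix is symmetric and has zero diagonal. On portfolios, DR takes the form of Rao's quadratic entropy:

$$
\mathrm{DR}(\mathbf w)=\frac12\mathbf w^\top D\mathbf w. \tag{1.3}
$$

### 1.2. Relative covariance and the main argument.

Suppose that (1.1) has a solution $\mathbf s$ with value $m$, and let $J_{\mathbf s}:=I-\mathbf s\mathbf 1^\top$. Our proof rests on the identity

$$
\frac12J_{\mathbf s}^\top VJ_{\mathbf s}=m\mathbf 1\mathbf 1^\top-\frac12D. \tag{1.4}
$$

The left side is half the covariance matrix of the asset returns in excess of the return of $\mathbf s$, so it is a Gram matrix. The right side says that the underlying points have squared lengths $m$ and squared distances $D_{ij}$.

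Two earlier routes should be compared with this one.

(i) Qi [13] first shows that $D$ is Euclidean by Schoenberg's criterion [14]. He combines the optimality condition with Gower's theorem on the range of $D$ [8, Thm. 2], and then quotes the existence and radius of the sphere from [8, Thm. 3]. Minimality comes from applying Gower's criterion [7, Thm. 2] to a bordered matrix of order $n+1$. We keep the optimality condition and use neither these four theorems nor the bordered matrix.

(ii) The shortest alternative we know can be assembled from the work of Nickolas and Wolf on maximal energy in metric spaces. Their construction of the sphere [12, Thm. 4.6] is the closest precedent for ours. It uses twice the right side of (1.4) as a semi-inner product, whose positivity comes from the bound on the energy together with negative type [10, Thm. 3.1]. The center is located in a separate step, through an embedding of minimal dimension [12, Thm. 3.2]. The weights come from [12, Thm. 5.2], which relies on the equivalence of maximal and invariant measures in [11]. To reach Qi's statement, one must also identify the embedding with the one he prescribes. In our proof, positivity is visible on the left of (1.4), and both sides equal Qi's prescribed Gram matrix. The embedding, its radius and its center therefore come from a single calculation.

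The theorem is Qi's, and the individual computations have precedents, which we credit in section 2. The simplification lies in establishing (1.4) first, before $D$ is known to be Euclidean or spherical, and reading both properties from it.

### 1.3. Organization.

Section 2 gives definitions and attributions. Section 3 contains the theorem and its proof, followed by a corollary and two examples. Section 4 concludes.

**Notation.** The all-ones vector is $\mathbf 1$, the $i$th unit vector is $\mathbf e_i$, and $\|\cdot\|$ is the Euclidean norm. We write $A\succeq0$ when $A$ is symmetric positive semidefinite. The symbol $D^-$ stands for any matrix with $DD^-D=D$. It need not be symmetric, and we do not need the further condition $D^-DD^-=D^-$ imposed in [13].

## 2. Background on distance and Gram matrices.

An *embedding* of $D$ is a list of points $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$ with $\|\mathbf y_i-\mathbf y_j\|^2=D_{ij}$ for all $i,j$. If one exists, $D$ is a *Euclidean distance matrix* (EDM), and the least possible $p$ is its *embedding dimension*. If some embedding lies on a sphere, $D$ is *spherical*.

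For a portfolio $\mathbf s$, the matrix $J_{\mathbf s}=I-\mathbf s\mathbf 1^\top$ satisfies

$$
J_{\mathbf s}\mathbf s=0\qquad\text{and}\qquad J_{\mathbf s}^\top\mathbf 1=0. \tag{2.1}
$$

The points prescribed in [13] are the columns of a factorization

$$
B_{\mathbf s}:=-\frac12J_{\mathbf s}^\top DJ_{\mathbf s}=X^\top X,\qquad X=[\mathbf x_1,\dots,\mathbf x_n]. \tag{2.2}
$$

We do not assume that this factorization exists or that it embeds $D$. We use only the standard fact that every $A\succeq0$ can be written as $X^\top X$, where $X$ has $\mathrm{rank}(A)$ rows.

The following earlier results are mentioned for credit and are not invoked in the proof.

- The matrix $J_{\mathbf s}^\top VJ_{\mathbf s}$ is the relative covariance matrix of [6]. Its relation to $D$ appears, for equal weights, in the proof of [13, Lem. 2.3].
- The link between spherical EDMs and the equation $D\mathbf s=\lambda\mathbf 1$ goes back to Gower [8] and to Tarazaga, Hayden, and Wells [15].
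- For a spherical EDM, the right side of (1.4) is the familiar Gram matrix about the center; see Neumaier [9] and the account in [2, sect. 2].
- Our one-line bound on the radius is the calculation in [12, Thm. 3.2], which is traced there to Alexander and Stolarsky [1, Lem. 3.2].

## 3. Proof of the minimal spherical embedding.

The following is [13, Thm. 3.1], with the standing assumptions of [13, sect. 3] written into the statement. We include the claims about the center and the dimension that accompany it there.

**Theorem 3.1.** *Let $V\succeq0$ and $D=D_V\ne0$, and suppose that the maximum in* (1.1) *is attained. Let $D^-$ be any generalized inverse of $D$.*

(i) *$D$ is an EDM, and $\mathbf 1^\top D^-\mathbf 1>0$.*

(ii) *Define $\mathbf w^*$ and $R_G>0$ by*

$$
\mathbf w^*:=\frac{D^-\mathbf 1}{\mathbf 1^\top D^-\mathbf 1},\qquad R_G^2:=\frac1{2\,\mathbf 1^\top D^-\mathbf 1}.
$$

*Then $\mathbf w^*$ is an MDRP and $\mathrm{DR}(\mathbf w^*)=R_G^2$. If $\mathbf s$ is $\mathbf w^*$ or any other MDRP, then a factorization* (2.2) *exists, and every such factorization satisfies*

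$$
\|\mathbf x_i-\mathbf x_j\|^2=D_{ij},\qquad \|\mathbf x_i\|=R_G,\qquad \sum_{i=1}^ns_i\mathbf x_i=0.
$$

*The points can be taken in $\mathbb R^k$, where $k=\mathrm{rank}(B_{\mathbf s})$ is the embedding dimension.*

(iii) *If an embedding of $D$ lies on a sphere of radius $R$, with any center and in any dimension, then $R\ge R_G$.*

*Proof.* Let $\mathbf s$ be any MDRP and put $m:=\mathrm{DR}(\mathbf s)$. If $\mathbf 1^\top\mathbf h=0$, the polynomial $t\mapsto\mathrm{DR}(\mathbf s+t\mathbf h)$ is largest at $t=0$, so its linear coefficient $\mathbf h^\top D\mathbf s$ vanishes. Thus $D\mathbf s$ is a multiple of $\mathbf 1$. Since $\mathbf s^\top D\mathbf s=2m$,

$$
D\mathbf s=2m\mathbf 1. \tag{3.1}
$$

*The sphere.* We compute $J_{\mathbf s}^\top DJ_{\mathbf s}$ twice, each time using $J_{\mathbf s}^\top\mathbf 1=0$. By (1.2), it equals $-J_{\mathbf s}^\top VJ_{\mathbf s}$. By (3.1), it equals

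$$
J_{\mathbf s}^\top\left(D-2m\mathbf 1\mathbf 1^\top\right)=J_{\mathbf s}^\top D=D-2m\mathbf 1\mathbf 1^\top .
$$

Therefore

$$
\frac12J_{\mathbf s}^\top VJ_{\mathbf s}\;=\;B_{\mathbf s}\;=\;m\mathbf 1\mathbf 1^\top-\frac12D. \tag{3.2}
$$

The left side is positive semidefinite, so $B_{\mathbf s}=X^\top X$ for some $X$ with $k$ rows. For any factorization, the right side gives $\mathbf x_i^\top\mathbf x_j=m-D_{ij}/2$. Hence

$$
\|\mathbf x_i\|^2=m\qquad\text{and}\qquad\|\mathbf x_i-\mathbf x_j\|^2=D_{ij}.
$$

So $D$ is an EDM, and $m>0$ because $D\neq0$. Also $\|X\mathbf s\|^2=\mathbf s^\top B_{\mathbf s}\mathbf s=0$, because $J_{\mathbf s}\mathbf s=0$.

*The formulas.* By (3.1), $\mathbf 1=D\mathbf s/(2m)$, so $DD^-\mathbf 1=\mathbf 1$. Multiplying on the left by $\mathbf s^\top$ gives

$$
2m\,\mathbf 1^\top D^-\mathbf 1=1.
$$

Thus $\mathbf 1^\top D^-\mathbf 1>0$ and $R_G^2=m$. The portfolio $\mathbf w^*=2mD^-\mathbf 1$ satisfies $D\mathbf w^*=2m\mathbf 1$. By (1.3), $\mathrm{DR}(\mathbf w^*)=m$, so $\mathbf w^*$ is an MDRP.

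*Minimality.* Let $Y=[\mathbf y_1,\dots,\mathbf y_n]$ be any embedding of $D$ in $\mathbb R^p$. Then $D=D_{2Y^\top Y}$. The first equality in (3.2), with $2Y^\top Y$ in place of $V$, gives $B_{\mathbf s}=(YJ_{\mathbf s})^\top(YJ_{\mathbf s})$, and so $p\ge k$.

If the points lie on a sphere of radius $R$, translate its center to the origin. Then $\mathbf y_i^\top\mathbf y_j=R^2-D_{ij}/2$, so every portfolio $\mathbf w$ satisfies

$$
0\le\|Y\mathbf w\|^2=R^2-\mathrm{DR}(\mathbf w). \tag{3.3}
$$

Taking $\mathbf w=\mathbf s$ gives $R\ge R_G$. ∎

The sphere thus has both the least radius and the least dimension, which is the meaning of minimal volume in [13]. The same formulas show why a sphere appears, and that the attainment assumption cannot be dropped. Both facts are known. Identity (3.4) below is [4, Prop. 5], where it is derived from Qi's theorem, and the metric version of part (ii) is in [12, Thm. 3.2].

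**Corollary 3.2.** *Let $V\succeq0$ and $D=D_V\neq0$.*

(i) *If $\mathbf s$ is an MDRP and $X$ is as in* (2.2), *then every portfolio $\mathbf w$ satisfies*

$$
R_G^2-\mathrm{DR}(\mathbf w)=\|X\mathbf w\|^2=\frac12(\mathbf w-\mathbf s)^\top V(\mathbf w-\mathbf s). \tag{3.4}
$$

(ii) *An MDRP exists if and only if $D$ is spherical.*

*Proof.* (i) Evaluate the three quadratic forms in (3.2) at $\mathbf w$, and use $J_{\mathbf s}\mathbf w=\mathbf w-\mathbf s$.

(ii) Theorem 3.1 gives one direction. Conversely, a spherical embedding centered at the origin satisfies (3.3), whose derivation did not use an MDRP. As $\mathbf w$ runs over the portfolios, $Y\mathbf w$ runs over an affine subspace of $\mathbb R^p$. This subspace has a point nearest the origin, and any portfolio mapped to that point maximizes DR. ∎

By (3.4), a portfolio is mapped to the sphere exactly when its diversification return is zero. The assets lie there because a portfolio holding one asset has $\mathrm{DR}(\mathbf e_i)=0$. In financial terms, every asset has the same tracking variance $2R_G^2$ against an MDRP.

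**Example 3.1.** For the data of [13, Ex. 3.1],

$$
V=\frac19\begin{bmatrix}11&8&8\\8&23&-4\\8&-4&23\end{bmatrix},\qquad
D=\begin{bmatrix}0&1&1\\1&0&3\\1&3&0\end{bmatrix},
$$

the MDRP is $\mathbf s=(-1,1,1)^\top$, with $D\mathbf s=(2,2,2)^\top$ and $m=1$. Each member of (3.2) equals

$$
\begin{bmatrix}1&1/2&1/2\\1/2&1&-1/2\\1/2&-1/2&1\end{bmatrix}.
$$

This is the Gram matrix of three unit vectors in the plane at angles $0$, $\pi/3$ and $-\pi/3$.

**Example 3.2.** The theorem says "an MDRP" because $\mathbf w^*$ can depend on $D^-$. Take

$$
V=\begin{bmatrix}1&1&0\\1&1&0\\0&0&1\end{bmatrix},\qquad
D=\begin{bmatrix}0&0&1\\0&0&1\\1&1&0\end{bmatrix}.
$$

For $i=1,2$, the matrix $\mathbf e_i\mathbf e_3^\top+\mathbf e_3\mathbf e_i^\top$ is a generalized inverse of $D$ and gives $\mathbf w^*=(\mathbf e_i+\mathbf e_3)/2$. Both portfolios attain $R_G^2=1/4$. By (3.2), they produce the same Gram matrix.

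## 4. Conclusion.

When an MDRP exists and $D\ne0$, its spherical embedding is a factorization of half the covariance matrix of the returns relative to that portfolio. Identity (3.2) gives the distances, the radius and the center. The generalized-inverse formulas and minimality then take a few lines each. Qi's extensions to the maximum volatility, ridge-regularized and long-only portfolios apply Theorem 3.1 to modified covariance matrices. Since the proof above allows any positive semidefinite matrix meeting the two assumptions, it can be used in those applications unchanged.

## REFERENCES

[1] R. Alexander and K. B. Stolarsky, *Extremal problems of distance geometry related to energy integrals*, Trans. Amer. Math. Soc., 193 (1974), pp. 1–31.

[2] A. Y. Alfakih, *On Unit Spherical Euclidean Distance Matrices Which Differ in One Entry*, arXiv:1903.07458, 2019.

[3] D. G. Booth and E. F. Fama, *Diversification returns and asset contributions*, Financ. Anal. J., 48 (1992), pp. 26–32.

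[4] C. Ding and H.-D. Qi, *An Optimization Study of Diversification Return Portfolios*, arXiv:2303.01657, 2023.

[5] I. Doust and R. Wolf, *A problem on distance matrices of subsets of the Hamming cube*, Proc. Amer. Math. Soc. Ser. B, 9 (2022), pp. 125–134. (Theorem 4.3 there also identifies the center of the sphere from a maximal measure, given an embedding.)

[6] E. R. Fernholz, *Stochastic Portfolio Theory*, Springer, New York, 2002.

[7] J. C. Gower, *Euclidean distance geometry*, Math. Sci., 7 (1982), pp. 1–14.

[8] J. C. Gower, *Properties of Euclidean and non-Euclidean distance matrices*, Linear Algebra Appl., 67 (1985), pp. 81–97.

[9] A. Neumaier, *Distance matrices, dimension, and conference graphs*, Indag. Math., 43 (1981), pp. 385–391.

[10] P. Nickolas and R. Wolf, *Distance Geometry in Quasihypermetric Spaces. I*, arXiv:0809.0740, 2008.

[11] P. Nickolas and R. Wolf, *Distance Geometry in Quasihypermetric Spaces. II*, arXiv:0809.0744, 2008.

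[12] P. Nickolas and R. Wolf, *Distance Geometry in Quasihypermetric Spaces. III*, arXiv:0809.0746, 2008.

[13] H.-D. Qi, *Geometric characterization of maximum diversification return portfolio via Rao's quadratic entropy*, SIAM J. Financial Math., 14 (2023), pp. 525–556.

[14] I. J. Schoenberg, *Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert,"* Ann. of Math., 36 (1935), pp. 724–732.

[15] P. Tarazaga, T. L. Hayden, and J. Wells, *Circum-Euclidean distance matrices and faces*, Linear Algebra Appl., 232 (1996), pp. 77–96.
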